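# The Ranking Error That Waiting Cannot Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who ranks individuals by risk gains observations by waiting, but loses the riskiest individuals to failure. We ask how accurate a ranking of the survivors can remain when the population is as favorable as possible. In the model of Shirali, Procaccia, and Abebe (2025), with signal rate $\gamma$, we show that for every prior the pairwise ranking risk, averaged over logarithmic time, is asymptotically at least $\frac1\pi\operatorname{arccot}\sqrt\gamma$. A log-normal prior attains this value. When warnings are as frequent as failures, it amounts to one misranked pair in four. With any positive rate of false alarms, the average risk tends to that of a coin flip. Both results follow from a sharp inequality for general observation models, which says that attrition uses up a stock of Fisher information. We also characterize exactly which risk trajectories a given stock can sustain at late times.

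## 1 Introduction

Early-warning systems order people by their risk of an outcome such as eviction or dropping out of school. In a fixed population, more observations eventually make this ordering nearly perfect. The population that can still be helped, however, is not fixed. It consists of those who have not yet failed, and they tend to become more alike as time passes.

Shirali et al. (2025) model this tension and show that the ranking can worsen even as individual predictions improve. Using approximations of the ranking risk, they derive a necessary condition for it to improve in one step. Such a condition concerns the direction in which the risk moves. It leaves open how low the risk can stay, and in particular whether some population lets a patient planner rank almost perfectly. We therefore ask:

1. *Limit:* What is the smallest ranking risk that any population allows in the long run?
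2. *Trajectory:* For a given kind of observation, which levels of accuracy can be maintained, and for how long?

We answer the first question with an exact constant. Suppose an individual with failure probability $p$ emits a warning with probability $1-(1-p)^\gamma$ at each step. Then the long-run average risk is at least $\frac1\pi\operatorname{arccot}\sqrt\gamma$, and this is attained. The bound concerns the exact Bayes risk and assumes nothing about the prior.

We answer the second question for general observations. Their relevant feature is a single number $\mathcal I$: the Fisher information of one observation, integrated over the range of hazards. A late-time risk trajectory $r$ can be sustained if and only if
$$\int \cot^2\big(\pi r(u)\big)\,\frac{du}{u}\le \mathcal I .$$

The difficulty is that the survivors can have any distribution at a given time, and some distributions are easier to rank than a Gaussian of the same variance. We prove that attrition does not let this advantage last: on average over time, Gaussian populations are extremal.

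Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 Model and preliminaries

Each individual has a fixed failure probability $p\in[0,1)$. We work with the *hazard* $\lambda=-\ln(1-p)$, drawn from a prior $\mathcal P$ on an interval $H\subseteq[0,\infty)$. Among those active at time $t\ge1$, the hazard has law
$$\mathcal P^t(d\lambda)\propto e^{-(t-1)\lambda}\,\mathcal P(d\lambda).$$
We use this formula for real $t$ as well. We write $\mathbb E^t$ for expectation over independent draws from $\mathcal P^t$.

**Observations.** At each step, an active individual produces an observation with density $q_\lambda$. Given the hazards, all observations and failures are independent. Our running example is the following.

**Example 2.1 (Binary warnings).** Observations are $\mathrm{Ber}(\tilde p)$, where $\tilde p=1-(1-\epsilon)(1-p)^\gamma$. Here $\gamma>0$ is the signal rate and $\epsilon\in[0,1)$ is the false-alarm rate. Shirali et al. (2025) take $\epsilon=0$, with $\gamma>1$ in their one-time allocation theorems and $\gamma=1$ in their simulations.

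**Ranking risk.** A ranking rule sees the $t$ observations of each of two independent active individuals and names the riskier one. It incurs loss $1$ if it is wrong, and loss $1/2$ if the hazards are equal. The *ranking risk* $R^t\le 1/2$ is the smallest expected loss of any rule. This is the zero-one loss of Shirali et al. Their displayed formula counts only strict inversions of the warning counts. We also charge for wrong guesses on tied counts, since otherwise a ranking that ties everyone would be perfect.

Revealing the unordered pair of hazards can only help the rule. Hence
$$R^t\ \ge\ \underline R^t:=\mathbb E^t[e_t(\lambda_1,\lambda_2)],\qquad e_t(\lambda,\lambda'):=\frac12\int\min\big\{q_\lambda^{\otimes t}\otimes q_{\lambda'}^{\otimes t},\ q_{\lambda'}^{\otimes t}\otimes q_\lambda^{\otimes t}\big\}.$$
For binary warnings, $R^t=\underline R^t$. Indeed, comparing the warning counts $y_1^t,y_2^t$ is an optimal test for every pair of hazards.

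**Averaging over time.** For integers $1\le m<n$, let
$$\langle R\rangle_{m,n}:=\frac1{\ln(n/m)}\sum_{t=m}^{n-1}\ln\Big(1+\frac1t\Big)R^t .$$
This average gives equal weight to each doubling of the waiting time.

**The Gaussian benchmark.** Suppose two independent values $G_1,G_2\sim\mathcal N(0,\kappa)$ are each observed with standard normal noise. By Sheppard's (1899) formula, the probability of misranking them is
$$\rho(\kappa):=\mathbb E\,\Phi\Big(-\frac{|G_1-G_2|}{\sqrt2}\Big)=\frac1\pi\operatorname{arccot}\sqrt\kappa, \tag{1}$$
where $\Phi$ is the standard normal distribution function.

## 3 Ranking in the long run

We begin with binary warnings without false alarms. Informally, a low-risk individual emits about $\gamma$ warnings in a lifetime, so long survivors have long records with few warnings relative to their length. No choice of population overcomes this.

**Main result.**

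**Theorem 3.1 (Ranking floor).** *Consider binary warnings with $\epsilon=0$. For every prior and every $n\ge2$,*
$$\langle R\rangle_{1,n}\ \ge\ \frac1\pi\operatorname{arccot}\sqrt\gamma-\frac5{\ln n}.$$
*In particular, $\limsup_t R^t\ge\rho(\gamma)$. If $\ln\lambda$ is standard normal under the prior, then $R^t\to\rho(\gamma)$.*

For $\gamma=1$, the floor is exactly $1/4$. For large $\gamma$ it is about $1/(\pi\sqrt\gamma)$, so halving it takes roughly four times the signal rate.

**Priors with a regular density.** Shirali et al. measure inequality through $G$-decaying priors, whose density $f$ satisfies $-Gf(p)/(1-p)\le f'(p)\le0$. All of these have the same limiting risk.

**Proposition 3.2.** *Consider binary warnings with $\epsilon=0$. Suppose $p$ has a bounded prior density with a positive limit at zero, as every $G$-decaying prior does. Then*
$$R^t\longrightarrow\frac1{2\sqrt{1+2\gamma}} .$$

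For a uniform prior and $\gamma=1$, the first observation gives $R^1=\frac12-\frac12\mathbb E|p_1-p_2|=\frac13$. The limit after infinitely many observations is still about $0.289$.

**Why averaging is needed.** A prior can be tuned to rank well at isolated times.

**Proposition 3.3.** *For binary warnings with $\epsilon=0$, there is a prior with $\liminf_t R^t=0$.*

## 4 General observations

We now state the inequality behind Theorem 3.1. It applies to observations of any type or dimension.

**Assumption 4.1.** There is a measurable $I:H\to[0,\infty]$ such that, for all $\lambda<\lambda'$ in $H$,
$$\big\|\sqrt{q_\lambda}-\sqrt{q_{\lambda'}}\big\|_2\le\frac12\int_\lambda^{\lambda'}\sqrt{I(x)}\,dx .$$

For smooth families, this holds with $I$ the Fisher information about $\lambda$. We define the *stock of information* and the *length* of the model by
$$\mathcal I:=\int_H I(\lambda)\,d\lambda,\qquad \ell:=\int_H\sqrt{I(\lambda)}\,d\lambda .$$
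For binary warnings, $\sqrt{q_\lambda}$ is a unit vector in the plane at angle $\arcsin\sqrt{\tilde p}$. The assumption therefore holds with
$$I=\Big(2\frac{d}{d\lambda}\arcsin\sqrt{\tilde p}\Big)^2=\gamma\,\frac{d\ln\tilde p}{d\lambda},\qquad\text{so that}\qquad \mathcal I=\gamma\ln\frac{\sup_H\tilde p}{\inf_H\tilde p},\quad \ell\le\pi. \tag{2}$$

**Theorem 4.2 (Ranking uses up information).** *Suppose $\mathcal I$ and $\ell$ are finite. For every prior and all integers $1\le m<n$, with $L=\ln(n/m)$,*
$$\langle R\rangle_{m,n}\ \ge\ \langle\underline R\rangle_{m,n}\ \ge\ \rho\Big(\frac{\mathcal I}L\Big)-\frac{1+\ell/\sqrt\pi}{L\sqrt m}.$$

The intuition is as follows. The signal-to-noise ratio at time $t$ is roughly $\kappa_t=tI\operatorname{Var}^t[\lambda]$. The same variance is the speed at which attrition lowers the mean hazard. So $\int\kappa_t\,dt/t$ is roughly the integral of $I$ over the hazards that the population passes through, which is at most $\mathcal I$.

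Combining the theorem with (2) and $\operatorname{arccot}x\ge\pi/2-x$ gives the following.

**Corollary 4.3 (False alarms).** *Consider binary warnings with $\epsilon>0$. For every prior and every $n\ge2$,*
$$\langle R\rangle_{1,n}\ \ge\ \frac12-\frac1\pi\sqrt{\frac{\gamma\ln(1/\epsilon)}{\ln n}}-\frac3{\ln n}.$$

Thus, for every nondegenerate prior, the ranking is worse than it was after the first observation at all times outside a set of logarithmic density zero.

The proof of Theorem 4.2 has two main steps. Let $\xi$ be a primitive of $\sqrt I$, and write $D=\xi(\lambda_1)-\xi(\lambda_2)$.

**Comparing the noise with a Gaussian.** The first step holds for each pair separately.

**Lemma 4.4.** *For every integer $t\ge1$, we have $e_t(\lambda_1,\lambda_2)\ge\Phi\big(-\sqrt{t/2}\,|D|\big)-\frac1{4t}$.*

**Comparing the population with a Gaussian.** The second step is the core of the argument, and it has no error term.

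**Proposition 4.5.** *Suppose $\mathcal I<\infty$ and the prior is carried by a compact subinterval of $H$. Let $1\le m<n$, $L=\ln(n/m)$ and $\kappa=\mathcal I/L$. For every $c>0$,*
$$\frac1L\int_m^n\ln\mathbb E^t\big[e^{-ctD^2/4}\big]\,\frac{dt}t\ \ge\ -\frac12\ln(1+c\kappa). \tag{3}$$
*Consequently,*
$$\frac1L\int_m^n\mathbb E^t\Big[\Phi\big(-\sqrt{t/2}\,|D|\big)\Big]\frac{dt}t\ \ge\ \rho(\kappa). \tag{4}$$

The right-hand sides are the values one would get if $\sqrt t\,\xi(\lambda)$ were Gaussian with variance $\kappa$ at every time. To prove (3), we couple two survivors by an attraction of strength $c$ and bound their mean squared distance. The attraction changes with time, which produces a term of unknown sign. We recognize this term as a derivative along a second tilt of the prior, and show that a violation of the bound would grow without limit along that tilt.

## 5 Sustainable trajectories

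Theorem 4.2 limits the average risk. We next describe every way in which the stock can be spread over a late period $[n,An]$.

**Definition 5.1.** Let $A>1$. A continuous function $r:[1,A]\to(0,\frac12]$ is *sustainable* if, for every $\sigma>0$, there are priors $\mathcal P_1,\mathcal P_2,\dots$ on $H$ such that
$$\limsup_{n\to\infty}R^{\lfloor nu\rfloor}(\mathcal P_n)\le r(u)+\sigma\qquad\text{for all }u\in[1,A].$$

**Theorem 5.2 (Sustainable trajectories).** *Suppose $0<\mathcal I<\infty$ and $\ell<\infty$. Suppose that, in the interior of $H$, the family $(q_\lambda)$ is differentiable in quadratic mean, and its Fisher information is $I$ and is continuous and positive. Then $r$ is sustainable if and only if*
$$\int_1^A\cot^2\big(\pi r(u)\big)\,\frac{du}u\ \le\ \mathcal I .$$

For example, take $\tilde p=p\in[p_{\min},p_{\max}]\subset(0,1)$. A constant risk $r$ is sustainable through one doubling of time exactly when
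$$p_{\max}/p_{\min}\ge2^{\cot^2(\pi r)}.$$
The required ratio is $2$ for a risk of $25\%$, about $710$ for $10\%$, and about $10^{12}$ for $5\%$.

## 6 Discussion

Our results give inequality a second role in this model. Shirali et al. identify it as the force behind a deteriorating ranking. It is also what makes ranking possible, and accuracy lasts only while there are differences in risk left for attrition to remove. A planner who wants a lower floor needs better observations, such as more frequent warnings or fewer false alarms.

The results have limits. The error terms in Theorems 3.1 and 4.2 are too large to be informative over a few steps. The populations that attain Theorem 5.2 have very few survivors. We also assume fixed hazards and no baseline covariates. Finally, pairwise risk weighs all survivors equally, so a poor overall ranking need not prevent a planner from finding a small group at high risk. Extending the inequality to top-of-list metrics is a natural next step.

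## A Related work

**Waiting for predictions.** The model, the optimality of ranking by counts, and the observation that attrition can worsen a ranking are due to Shirali et al. (2025). Their Theorem 3.1 is the closest earlier result. AlHamidi et al. (2026) study what a finite observation period identifies about an unknown prior in the same model. Our lower bounds hold even when the prior is known.

**Selection among survivors.** The law $\mathcal P^t$ and the identity $\frac d{dt}\mathbb E^t[\lambda]=-\operatorname{Var}^t[\lambda]$ are classical in frailty theory (Vaupel et al., 1979; Vaupel and Missov, 2014). Abbring and van den Berg (2007) prove that rescaled hazards converge to a gamma law when the prior is regularly varying at zero. The first step of Proposition 3.2 is a special case. Gaussian limits of exponential tilts, which appear in our extremal examples, are also known (Balkema et al., 1999). Our lower bounds do not require the survivors to have any limiting shape.

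**Concordance.** Devlin et al. (2020) measure how the concordance of a baseline score fades during follow-up. Denuit et al. (2019) bound concordance when responses are discrete. Our bounds allow the score to be updated optimally, and they apply to continuous observations too.

**Techniques.** We use Craig's (1991) formula for the Gaussian tail and the standard Fourier representation of a testing error. Lemma B.1 combines the Hubbard–Stratonovich decoupling with Hoeffding's covariance representation (see Lehmann, 1966). Integrating a linear estimation bound over a strength parameter is a familiar route to Gaussian extremality (Guo et al., 2005). To our knowledge, Proposition 4.5 and the second-tilt argument that proves it are new.

## B Supplementary statements

Fix a compact interval $[a,b]\subseteq H$ on which $I$ is integrable. Put $\xi(\lambda)=\int_a^\lambda\sqrt I$ and $J(\lambda)=\int_a^\lambda I$. For a pair of hazards, write $\xi_i=\xi(\lambda_i)$ and
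$$S=\lambda_1+\lambda_2,\qquad K=J(\lambda_1)+J(\lambda_2),\qquad U=\xi_1+\xi_2,\qquad D=\xi_1-\xi_2 .$$

**Lemma B.1 (Attracting pairs).** *Let $\nu$ be a finite nonzero measure on $[a,b]$ and let $k>0$. Draw $(\lambda_1,\lambda_2)$ from the law proportional to $e^{-kD^2/2}\,\nu\otimes\nu$. Then $V:=\operatorname{Cov}(S,K)\ge0$ and*
$$\mathbb E[D^2]\le\frac V{1+kV}.$$

*Proof.* Let $Z$ be $U$ plus independent $\mathcal N(0,1/k)$ noise. Since
$$D^2+(z-U)^2=z^2+\sum_{i=1}^2\big(2\xi_i^2-2z\xi_i\big),$$
the two hazards are independent given $Z=z$, with common law $\nu_z\propto e^{-k\xi^2+kz\xi}\nu$. Therefore
$$\mathbb E[D^2]=2\,\mathbb E\operatorname{Var}(\xi_1\mid Z)=\mathbb E\operatorname{Var}(U\mid Z)\le\frac{\operatorname{Var}U}{1+k\operatorname{Var}U}.$$
The last expression is the error of the best affine estimate of $U$ from $Z$. It remains to show that $\operatorname{Var}U\le V$.

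Let $T_x=\mathbf 1\{\lambda_1>x\}+\mathbf 1\{\lambda_2>x\}$ and $C(x,y)=\operatorname{Cov}(T_x,T_y)$. We claim that $C\ge0$, using the fact that two nondecreasing functions of one real variable have nonnegative covariance. By conditional independence, $\operatorname{Cov}(T_x,T_y\mid Z)\ge0$. Also,
$$\frac d{dz}\mathbb E[T_x\mid Z=z]=2k\operatorname{Cov}_{\nu_z}\big(\xi,\mathbf 1\{\lambda>x\}\big)\ge0,$$
so $\mathbb E[T_x\mid Z]$ and $\mathbb E[T_y\mid Z]$ have nonnegative covariance. The law of total covariance proves the claim.

Finally, $S=2a+\int_a^bT_x\,dx$, $U=\int_a^b\sqrt{I(x)}\,T_x\,dx$ and $K=\int_a^bI(x)\,T_x\,dx$. By the symmetry of $C$,
$$V-\operatorname{Var}U=\frac12\iint\Big(\sqrt{I(x)}-\sqrt{I(y)}\Big)^2C(x,y)\,dx\,dy\ \ge\ 0.\qquad\blacksquare$$

**Two integrals.** For $x,\kappa\ge0$,
$$\Phi(-x)=\frac1\pi\int_0^{\pi/2}\exp\Big(-\frac{x^2}{2\sin^2\varphi}\Big)d\varphi,\qquad \rho(\kappa)=\frac1\pi\int_0^{\pi/2}\Big(1+\frac\kappa{\sin^2\varphi}\Big)^{-1/2}d\varphi. \tag{5}$$
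The first is Craig's formula. The second follows by substituting $w=\cos\varphi$.

**Clipping.** To *clip* the observations to a closed interval, replace $q_\lambda$ by the density at the nearest point of that interval. The prior and the attrition are unchanged. The clipped model satisfies Assumption 4.1 with $I$ set to zero outside the interval.

## C Missing proofs

### Proof of Lemma 4.4

Write $q=q_{\lambda_1}$ and $q'=q_{\lambda_2}$. On $\{qq'>0\}$ let $\Lambda=\ln(q/q')$, and define $B(\omega)=\int\sqrt{qq'}\,e^{i\omega\Lambda}$.

For positive $f,g$, we have $\min\{f,g\}=\sqrt{fg}\,e^{-|\ln(f/g)|/2}$. If $\varphi$ is uniform on $(0,\pi)$, then $\cot\varphi$ is standard Cauchy, so $e^{-|x|/2}=\mathbb E\,e^{ix\cot(\varphi)/2}$. Applying these two facts to the product densities in $e_t$ gives
$$e_t(\lambda_1,\lambda_2)=\frac1\pi\int_0^{\pi/2}\big|B(\tfrac12\cot\varphi)\big|^{2t}\,d\varphi .$$

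Let $\delta=\|\sqrt q-\sqrt{q'}\|_2\le|D|/2$, so that $B(0)=1-\delta^2/2$. We have $1-\cos(\omega\Lambda)\le\omega^2\Lambda^2/2$ and
$$(\sqrt q-\sqrt{q'})^2=4\sqrt{qq'}\sinh^2(\Lambda/4)\ge\sqrt{qq'}\,\Lambda^2/4 .$$
Hence, for $\omega=\frac12\cot\varphi$,
$$\operatorname{Re}B(\omega)\ge1-\frac{(1+4\omega^2)\delta^2}2\ge1-\frac{D^2}{8\sin^2\varphi}.$$

For $z\ge0$ and $N\ge1$, we have $(1-z)_+^N\ge e^{-Nz}-1/N$. This is clear for $z>1$. For $z\le1$, it follows from $(1-z)^Ne^{Nz}\ge(1-z^2)^N\ge1-Nz^2$ and $(Nz)^2e^{-Nz}\le1$. Taking $N=2t$, the integrand above is at least $\exp(-tD^2/(4\sin^2\varphi))-1/(2t)$. Now apply (5). $\blacksquare$

### Proof of Proposition 4.5

Let $[a,b]\subseteq H$ carry the prior, and use the notation of Appendix B. Fix $c>0$. For $\beta\in\mathbb R$, let $\mathbb E_{t,\beta}$ denote expectation under the law proportional to
$$\exp\Big(-(t-1)S+\beta K-\frac{ct}4D^2\Big)\,\mathcal P\otimes\mathcal P .$$
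All the variables are bounded, so these expectations are smooth in the parameters. Define
$$g(t,\beta)=\frac t2\,\mathbb E_{t,\beta}[D^2],\qquad v(t,\beta)=\frac t2\operatorname{Cov}_{t,\beta}(S,K).$$
Let $\bar g(\beta)$ and $\bar v(\beta)$ be their averages over $[m,n]$ with respect to $dt/(tL)$.

**Step 1: a bound at each time.** Let $\psi(x)=x/(1+cx)$. Lemma B.1, with $k=ct/2$ and $\nu=e^{-(t-1)\lambda+\beta J}\mathcal P$, gives $v\ge0$ and $g\le\psi(v)$. Since $\psi$ is concave,
$$\bar g(\beta)\le\psi(\bar v(\beta))<1/c\qquad\text{for all }\beta. \tag{6}$$

**Step 2: a bound across time.** Differentiation gives $\partial_\beta g=\frac t2\operatorname{Cov}_{t,\beta}(D^2,K)$ and
$$-t\,\partial_t\mathbb E_{t,\beta}[K]=t\operatorname{Cov}_{t,\beta}\Big(S+\frac c4D^2,\,K\Big)=2v+\frac c2\,\partial_\beta g .$$
Average this identity over time. Since $0\le K\le2\mathcal I$, the left-hand side averages to at most $2\mathcal I/L$. Thus
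$$\bar v(\beta)+\frac c4\,\bar g'(\beta)\le\kappa\qquad\text{for all }\beta. \tag{7}$$

**Step 3: the second tilt.** We claim that $\bar g(0)\le\psi(\kappa)$. Otherwise, $\bar g(0)=\psi(\kappa')$ for some $\kappa'>\kappa$. At every $\beta$ with $\bar g(\beta)\ge\bar g(0)$, inequality (6) gives $\bar v(\beta)\ge\kappa'$, and then (7) gives
$$\bar g'(\beta)\le-4(\kappa'-\kappa)/c<0 .$$
As $\beta$ decreases from zero, $\bar g$ therefore stays above $\bar g(0)$ and grows at least linearly. This contradicts $\bar g<1/c$.

**Step 4: integrating in $c$.** The left-hand side of (3) vanishes at $c=0$. Its derivative in $c$ is $-\bar g(0)/2$, which by Step 3 is at least $-\kappa/(2(1+c\kappa))$. Integrating proves (3).

By Jensen's inequality, the time average of $\mathbb E^t[e^{-ctD^2/4}]$ is then at least $(1+c\kappa)^{-1/2}$. Taking $c=1/\sin^2\varphi$ and using both parts of (5) proves (4). $\blacksquare$

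### Proof of Theorem 4.2

We may assume that the prior is carried by a compact subinterval of $H$. Indeed, conditioning on compact intervals that exhaust $H$ makes each $\mathcal P^t$ converge in total variation.

For real $t\ge1$, let $F(t)=\mathbb E^t[\Phi(-\sqrt{t/2}\,|D|)]$. Let $h_t(\lambda)$ be the same expectation conditional on $\lambda_1=\lambda$. Then
$$F'(t)=-2\operatorname{Cov}^t\big(\lambda,h_t(\lambda)\big)+\mathbb E^t\big[\partial_t\Phi(-\sqrt{t/2}\,|D|)\big].$$
The last term has absolute value at most $1/(8t)$, because $x\Phi'(x)\le1/4$. For the first term, note that
$$|h_t(\lambda)-h_t(\lambda')|\le\tfrac12\sqrt{t/\pi}\;|\xi(\lambda)-\xi(\lambda')|.$$
Write the covariance as $\frac12\mathbb E^t[(\lambda_1-\lambda_2)(h_t(\lambda_1)-h_t(\lambda_2))]$. Since $\xi$ is nondecreasing, we obtain
$$|F'(t)|\le\sqrt{t/\pi}\,\operatorname{Cov}^t(\lambda,\xi)+\frac1{8t}.$$

The function $\operatorname{Cov}^t(\lambda,\xi)=-\frac d{dt}\mathbb E^t[\xi]$ is nonnegative and has integral at most $\ell$. Using $\ln((t+1)/s)\le1/s$ for $s\in[t,t+1]$, we get
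$$\Big|\sum_{t=m}^{n-1}\ln\Big(1+\frac1t\Big)F(t)-\int_m^nF(s)\frac{ds}s\Big|\le\int_m^n|F'(s)|\frac{ds}s\le\frac\ell{\sqrt{\pi m}}+\frac1{8m}.$$
By Lemma 4.4, replacing $F(t)$ with $\underline R^t$ lowers the sum by at most $\sum_{t\ge m}1/(4t^2)\le1/(2m)$. Combining these bounds with (4) completes the proof. $\blacksquare$

### Proof of Theorem 3.1

**Lower bound.** Clip the observations so that $\tilde p$ becomes $\max\{\tilde p,1/n\}$. By (2), the clipped model has $\mathcal I\le\gamma\ln n$ and $\ell\le\pi$. By Theorem 4.2, its value of $\langle\underline R\rangle_{1,n}$ is at least $\rho(\gamma)-3/\ln n$.

Clipping changes the law of a pair's $2t$ observations by at most $2t/n$ in total variation. It therefore changes $e_t$ by at most $2t/n$, and $\langle\underline R\rangle_{1,n}$ by at most $2/\ln n$. This proves the inequality. The statement about $\limsup_t R^t$ follows because the averaging weights have a divergent sum.

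**Attainment.** Under $\mathcal P^t$, the variable $x=\ln\lambda$ has density proportional to $\exp(-x^2/2-(t-1)e^x)$. Define $\alpha$ by $\alpha e^\alpha=t-1$, so that $\alpha\to\infty$ and $\alpha=O(\ln t)$. The density of $z=\sqrt\alpha\,(x+\alpha)$ is proportional to
$$\exp\Big(-\frac{z^2}{2\alpha}-\alpha\big(e^{z/\sqrt\alpha}-1-z/\sqrt\alpha\big)\Big).$$
This tends to $e^{-z^2/2}$, and it is at most $e^{1-|z|}$ once $\alpha\ge1$. So $z$ converges to $\mathcal N(0,1)$ in total variation.

For fixed $z$, we have $\lambda=\alpha e^{z/\sqrt\alpha}/(t-1)$, and hence $t\tilde p=\gamma\alpha+\gamma\sqrt\alpha\,z+O(1)$. By the central limit theorem, $(y^t-\gamma\alpha)/\sqrt{\gamma\alpha}$ converges in law to $\mathcal N(\sqrt\gamma\,z,1)$. Comparing counts therefore misranks a fixed pair $z_1,z_2$ with probability tending to $\Phi(-\sqrt{\gamma/2}\,|z_1-z_2|)$. By (1), $R^t\to\rho(\gamma)$. $\blacksquare$

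### Proof of Proposition 3.2

Let $f$ be the prior density. Among survivors, $X=tp$ has density proportional to $f(x/t)(1-x/t)^{t-1}$ on $[0,t)$. By dominated convergence, $X$ converges to $\mathrm{Exp}(1)$ in total variation. Given $X$, the count converges to $\mathrm{Poisson}(\gamma X)$. It suffices to compute the risk in this limit.

For two independent $\mathrm{Exp}(1)$ variables, the minimum is $\mathrm{Exp}(2)$ and the gap is an independent $\mathrm{Exp}(1)$. The riskier individual's count minus the other's is thus $M+N$, with $M,N$ independent. Here $M$ is the difference of two Poisson counts driven by the minimum, and $N$ is a Poisson count driven by the gap. Their generating functions are
$$\mathbb E[w^M]=\frac1{1+\frac\gamma2(2-w-w^{-1})}\quad(|w|=1),\qquad \mathbb E[w^N]=\frac1{1+\gamma(1-w)}\quad(|w|\le1).$$

Define $\theta\in(0,1)$ by $2\theta=\gamma(1-\theta)^2$, or equivalently by $\frac{1+\theta}{1-\theta}=\sqrt{1+2\gamma}$. The first formula says that $\Pr(M=j)=\frac{1-\theta}{1+\theta}\theta^{|j|}$. Hence $\Pr(M<-j)+\frac12\Pr(M=-j)=\theta^j/2$ for $j\ge0$. The limiting risk is
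$$\frac12\mathbb E[\theta^N]=\frac1{2(1+\gamma(1-\theta))}=\frac{1-\theta}{2(1+\theta)}=\frac1{2\sqrt{1+2\gamma}}.\qquad\blacksquare$$

### Proof of Proposition 3.3

Choose $w_1=1$ and $w_k>0$ with $kw_ke^{k^3}\le w_{k-1}/2$. The prior consists of blocks $k=1,2,\dots$. Block $k$ has atoms at $\lambda=jk^2/s_k$ for $j=1,\dots,k$, with unnormalized masses $w_ke^{jk^2}$. The blocks after block $k$ have total mass at most $w_k$, so the prior can be normalized. Choose the integers $s_k\ge k^4$ successively, so large that the earlier blocks have total mass at most $w_k$ after weighting by $e^{-s_k\lambda}$.

At time $t=s_k+1$, each atom of block $k$ has weight $w_k$, and everything else has weight at most $2w_k$. With probability $1-O(1/k)$, two survivors occupy distinct atoms of block $k$. Their expected counts then differ by at least $\gamma e^{-\gamma}k^2$, and each count has variance at most $2\gamma k^3$. Chebyshev's inequality gives $R^{s_k+1}=O(1/k)$. $\blacksquare$

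### Proof of Theorem 5.2

**Necessity.** The idea is that different periods use nearly disjoint ranges of hazards. Fix $\sigma>0$, priors $\mathcal P_n$ as in Definition 5.1, and a partition $1=u_0<\dots<u_k=A$. Put
$$t_j=\lfloor nu_j\rfloor,\qquad r_j=\min\Big\{\frac12,\ \sigma+\max_{[u_{j-1},u_j]}r\Big\}.$$
The average $\langle R\rangle_{t_{j-1},t_j}$ is a normalized integral of $R^{\lfloor nu\rfloor}\,du/u$. By Fatou's lemma, its limit superior is at most $r_j$.

Let $x_j$ be the smallest median of $\mathcal P_n^{t_j}$. The survivors' law decreases stochastically in time, so $x_0\ge\dots\ge x_k$. Fix $\eta>0$. At time $t_{j-1}$, the ratio of the mass of $\{\lambda>x_{j-1}+\eta\}$ to that of $\{\lambda\le x_{j-1}\}$ is at most $1$. Each step multiplies this ratio by at most $e^{-\eta}$. The same argument applies backward from $t_j$. So, for $t_{j-1}\le t\le t_j$,
$$\mathcal P_n^t\big(\lambda\notin[x_j-\eta,\ x_{j-1}+\eta]\big)\le e^{-\eta(t-t_{j-1})}+e^{-\eta(t_j-t)} .$$
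Clipping the observations to this interval therefore changes $\langle\underline R\rangle_{t_{j-1},t_j}$ by $O(1/n)$.

Let $\mathcal I_j$ be the stock of this clipped model, which depends on $n$. Theorem 4.2 gives $\limsup_n\rho\big(\mathcal I_j/\ln(t_j/t_{j-1})\big)\le r_j$. Equivalently,
$$\liminf_n\mathcal I_j\ge\cot^2(\pi r_j)\,\ln(u_j/u_{j-1}).$$

The intervals $[x_j,x_{j-1}]$ have disjoint interiors. Hence $\sum_j\mathcal I_j\le\mathcal I+2k\,\omega(\eta)$, where $\omega(\eta)$ is the supremum of $\int I$ over subintervals of $H$ of length at most $\eta$. Since $I$ is integrable, $\omega(\eta)\to0$ as $\eta\to0$. Thus
$$\sum_{j=1}^k\cot^2(\pi r_j)\,\ln(u_j/u_{j-1})\le\mathcal I .$$
Letting $\sigma\to0$ and refining the partition gives the stated inequality.

**Sufficiency.** Fix $\sigma>0$. Shrink $\cot^2(\pi r)$ by a factor close to $1$ and add a sufficiently small constant. This gives a continuous function $\kappa>0$ with
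$$\rho(\kappa(u))\le r(u)+\sigma,\qquad\int_1^A\kappa(u)\frac{du}u<\mathcal I .$$
A primitive of $I$ maps the interior of $H$ diffeomorphically onto an interval of length $\mathcal I$. So there is a $C^1$ path $x(u)$ in the interior of $H$ with
$$I(x(u))\,x'(u)=-\kappa(u)/u .$$
Extend the inverse of $x$ to a $C^1$ function with negative derivative on a slightly larger compact interval $H'\subseteq H$. Let $\Psi$ be a primitive of this extension. Then $\Psi$ is strictly concave, $\Psi'(x(u))=u$, and $\Psi''(x(u))=1/x'(u)$. Let $\mathcal P_n$ have density proportional to $e^{n\Psi}$ on $H'$.

Fix $u$, and put $t=\lfloor nu\rfloor$ and $I_0=I(x(u))$. The survivors have density proportional to
$$\exp\big(n[\Psi(\lambda)-u\lambda]+(nu-t+1)\lambda\big),\qquad 1\le nu-t+1<2 .$$
By Laplace's method, $z=\sqrt t\,(\lambda-x(u))$ converges in total variation to a centered normal law with variance $u|x'(u)|=\kappa(u)/I_0$.

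Rank individuals by the sum of the score functions at $x(u)$ over their observations, divided by $\sqrt{tI_0}$. For $t$ independent draws from $q_{x(u)+z/\sqrt t}$, this statistic converges in law to $\mathcal N(\sqrt{I_0}\,z,1)$. This is the standard consequence of differentiability in quadratic mean and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7). Since $\sqrt{I_0}\,z$ converges in total variation to $\mathcal N(0,\kappa(u))$, formula (1) shows that the risk of this rule tends to $\rho(\kappa(u))\le r(u)+\sigma$. The optimal rule does at least as well. $\blacksquare$
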